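# A Short Convergence Proof for the Extragradient Method of Wang, Xiu and Wang

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof that the extragradient method of Wang, Xiu and Wang converges. The hypotheses are the original ones: the feasible set in $R^n$ is closed and convex, the mapping is continuous, a solution exists, and every solution satisfies the dual (Minty) inequality. One projection inequality gives both the existence of the step-size and Fejér monotonicity. One passage to the limit, with no division into cases, then shows that a cluster point is a solution.

**Keywords**—Variational inequality, Extragradient method, Line search, Convergence.

## 1. INTRODUCTION

Let $F:R^n\to R^n$ be continuous and let $C\subseteq R^n$ be nonempty, closed and convex. The problem $\mathrm{VI}(F,C)$ asks for a point $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\qquad \forall x\in C.$$

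We write $C^*$ for the set of such points.

Korpelevich's extragradient method [1] solves this problem for monotone Lipschitz mappings. Iusem and Svaiter [2] dispensed with Lipschitz continuity by searching along a feasible segment, and Solodov and Svaiter [3] improved their method by projecting onto the intersection of $C$ with a separating half-space. Wang, Xiu and Wang [4] introduced a different direction, with a step-size defined by a scalar equation. Their main theorem asserts convergence of the whole sequence under Assumptions $(\mathrm A_1)$ and $(\mathrm A_2)$ below. Its proof differentiates and maximizes a lower bound for the progress of an iteration. A separate argument about angles of triangles is used to show that the step-size exists.

The shortest earlier route to this theorem that we know is the double projection analysis of [3] and of He [5], whose method is closest to that of [4]. Related methods appear in [6–8]. Like the proof in [4], this analysis first controls a product of the line-search step and a power of the residue. It then splits into two cases according to whether the line-search steps tend to zero, and in the harder case it returns to the rejected trial points.

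In this paper, we prove the theorem of [4] without the auxiliary maximization, the angle argument, or the two cases. The reason why the line search terminates at a nonsolution also bounds its length near that point. This allows us to take a limit directly in the step-size equation.

The tools are classical. Inequality (3.5) is the Euclidean three-point inequality for a proximal step (see [9]). The three terms of (3.4) correspond to the inequalities combined in [4], and the use of $x^{k+1}-x^k\to0$ comes from the double projection analysis. Arguing uniformly near a cluster point that is not a solution is the principle of Polak's algorithm models [10]. Our contribution is the shorter proof obtained by combining them. Section 2 proves the elementary facts needed, Section 3 gives the proof, and the Appendix compares it with the earlier ones.

## 2. PRELIMINARIES

For a nonempty closed convex set $\Omega$, let $P_\Omega(w)$ be the unique point of $\Omega$ nearest to $w$ in the Euclidean norm. The projection residue is

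$$r(x)=x-P_C(x-F(x)).$$

LEMMA 2.1. *A point $p\in C$ equals $P_C(w)$ if and only if*

$$\langle w-p,u-p\rangle\le0,\qquad\forall u\in C. \tag{2.1}$$

*Consequently, $P_C$ is nonexpansive, $r$ is continuous, and a point $x\in C$ lies in $C^*$ if and only if $r(x)=0$.*

PROOF. For $u\in C$ and $t\in(0,1]$,

$$\|w-p-t(u-p)\|^2-\|w-p\|^2=-2t\langle w-p,u-p\rangle+t^2\|u-p\|^2.$$

Divide by $t$ and let $t\downarrow0$ for necessity, and take $t=1$ for sufficiency. If $p=P_C(w)$ and $p'=P_C(w')$, adding two instances of (2.1) gives $\|p-p'\|^2\le\langle w-w',p-p'\rangle$, so $\|p-p'\|\le\|w-w'\|$. The last assertion is (2.1) with $w=x-F(x)$ and $p=x$. ∎

Fix $\sigma,\gamma\in(0,1)$. The next lemma concerns the line-search test.

LEMMA 2.2. *If $r(\bar x)\ne0$, there is an integer $m\ge0$ such that*

$$\langle F(x)-F(x-\gamma^m r(x)),r(x)\rangle\le\sigma\|r(x)\|^2 \tag{2.2}$$

*for all $x$ in a neighborhood of $\bar x$.*

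PROOF. At $x=\bar x$, the right side is positive and the left side tends to zero as $m\to\infty$. Fix $m$ for which the inequality is strict at $\bar x$. Both sides are continuous in $x$, so it persists nearby. ∎

The assumptions of [4] are:

$(\mathrm A_1)$ $C^*\neq\emptyset$;

$(\mathrm A_2)$ $\langle F(x),x-x^*\rangle\ge0$ whenever $x\in C$ and $x^*\in C^*$.

## 3. ALGORITHMS AND CONVERGENCE

The method has two forms in [4], and we keep their names.

ALGORITHM NVE-1.

**Initial Step:** Take $\sigma,\gamma\in(0,1)$ and $x^0\in C$.

**Iterative Step:** Given $x^k\in C$, put $r^k=r(x^k)$ and stop if $r^k=0$. Otherwise, let $m_k$ be the least integer $m\ge0$ for which (2.2) holds at $x=x^k$, and put

$$\eta_k=\gamma^{m_k},\qquad z^k=x^k-r^k,\qquad y^k=x^k-\eta_kr^k,$$

$$d_k=-r^k-\frac{F(y^k)}{\eta_k},\qquad b_k=\langle r^k,r^k-F(x^k)+F(y^k)\rangle,\qquad \alpha_k^1=\frac{b_k}{\|d_k\|^2}.$$

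With the notation

$$x^k(\alpha)=P_C(x^k+\alpha d_k),\qquad h_k(u)=b_k+\langle x^k-u,d_k\rangle, \tag{3.1}$$

choose any $\alpha_k\ge\alpha_k^1$ satisfying

$$h_k(x^k(\alpha_k))=0, \tag{3.2}$$

and set $x^{k+1}=x^k(\alpha_k)$.

(The first display of $d_k$ in [4] has $\eta_k$ under both terms. The formula above is the one used throughout the analysis there and in Algorithm NVE-2.)

We make three observations about an iteration with $r^k\ne0$.

First, $m_k$ exists by Lemma 2.2. The point $z^k=P_C(x^k-F(x^k))$ lies in $C$, and so does $y^k$, by convexity. The accepted test (2.2) says exactly that

$$b_k\ge(1-\sigma)\|r^k\|^2. \tag{3.3}$$

Second,

$$h_k(u)=\langle r^k-F(x^k),u-z^k\rangle+\langle F(x^k),u-x^k\rangle+\frac1{\eta_k}\langle F(y^k),u-y^k\rangle, \tag{3.4}$$

because both sides are affine in $u$, with gradient $-d_k$ and value $b_k$ at $x^k$. The first term on the right is nonpositive for $u\in C$, by (2.1) with $w=x^k-F(x^k)$.

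Third, let $\alpha\ge0$, $p=x^k(\alpha)$ and $u\in C$. By (2.1),

$$\langle x^k-p,u-p\rangle\le\alpha\langle d_k,p-u\rangle=\alpha\,[h_k(u)-h_k(p)].$$

Twice the left side equals $\|p-u\|^2+\|p-x^k\|^2-\|x^k-u\|^2$. Hence

$$\|p-u\|^2+\|p-x^k\|^2+2\alpha h_k(p)\le\|x^k-u\|^2+2\alpha h_k(u). \tag{3.5}$$

Taking $u=z^k$ in (3.5) will show that the algorithm is well defined, and taking $u\in C^*$ will give convergence.

LEMMA 3.1. *If $r^k\ne0$, then $d_k\ne0$ and (3.2) has a solution in $[\alpha_k^1,1/2]$.*

PROOF. The first term of (3.4) is nonpositive at $u=x^k$, so $\langle F(x^k),r^k\rangle\ge\|r^k\|^2$. Then $\langle F(y^k),r^k\rangle\ge0$ by (2.2), and (3.4) gives

$$h_k(z^k)=-\langle F(x^k),r^k\rangle-\frac{1-\eta_k}{\eta_k}\langle F(y^k),r^k\rangle\le-\|r^k\|^2.$$

Since $h_k(x^k)=b_k>0$, the function $h_k$ is not constant, so $d_k\ne0$. By (3.5) with $u=z^k$ and $\alpha=1/2$,

$$h_k(x^k(1/2))\le\|r^k\|^2+h_k(z^k)\le0<h_k(x^k(0)).$$

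Thus the continuous function $\alpha\mapsto h_k(x^k(\alpha))$ has a zero $\alpha\in(0,1/2]$. At this zero, nonexpansiveness gives $b_k=\langle x^k(\alpha)-x^k,d_k\rangle\le\alpha\|d_k\|^2$, that is, $\alpha\ge\alpha_k^1$. ∎

If the algorithm stops, it does so at a solution, by Lemma 2.1. The infinite case is the main theorem of [4].

THEOREM 3.1. *Under $(\mathrm A_1)$ and $(\mathrm A_2)$, every infinite sequence $\{x^k\}$ produced by Algorithm NVE-1 converges to a point of $C^*$.*

PROOF. Let $x^*\in C^*$. At $u=x^*$, all three terms of (3.4) are nonpositive, the last two by $(\mathrm A_2)$. So $h_k(x^*)\le0=h_k(x^{k+1})$, and (3.5) with $\alpha=\alpha_k$ gives

$$\|x^{k+1}-x^*\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2. \tag{3.6}$$

Hence $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$. By continuity, $\{r^k\}$, $\{y^k\}$ and $\{F(y^k)\}$ are bounded too.

Let a subsequence $\{x^k\}_{k\in N}$ converge to $\bar x\in C$, and suppose that $r(\bar x)\ne0$. Lemma 2.2 gives an $m$ such that $\eta_k\ge\gamma^m$ for all large $k\in N$, so $\{d_k\}_{k\in N}$ is bounded. By (3.3) and (3.2),

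$$(1-\sigma)\|r^k\|^2\le b_k=\langle x^{k+1}-x^k,d_k\rangle\longrightarrow0\qquad(k\in N,\ k\to\infty),$$

which contradicts $r(\bar x)\ne0$. Therefore $\bar x\in C^*$. By (3.6) with $x^*=\bar x$, the sequence $\|x^k-\bar x\|$ is nonincreasing. It tends to zero along $N$, so $x^k\to\bar x$. ∎

The second form of the method uses the hyperplane $H_k=\{u\in R^n\mid h_k(u)=0\}$. The following proof condenses the Pythagorean argument of [4].

LEMMA 3.2. *If $\alpha_k$ satisfies (3.2), then $x^k(\alpha_k)=P_{C\cap H_k}(x^k+td_k)$ for every real $t$.*

PROOF. For $t=\alpha_k$, this holds because the nearest point of $C$ already lies in $H_k$. For $u\in H_k$,

$$\|x^k+td_k-u\|^2=\|x^k-u\|^2-2tb_k+t^2\|d_k\|^2,$$

so the minimizer over $u\in C\cap H_k$ does not depend on $t$. ∎

ALGORITHM NVE-2. Proceed as in Algorithm NVE-1, but omit the choice of $\alpha_k$ and set

$$x^{k+1}=P_{C\cap H_k}(x^k+\alpha_k^1d_k).$$

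THEOREM 3.2. *Under $(\mathrm A_1)$ and $(\mathrm A_2)$, every infinite sequence produced by Algorithm NVE-2 converges to a point of $C^*$.*

PROOF. By Lemmas 3.1 and 3.2, both algorithms are well defined and produce the same iterates. Apply Theorem 3.1. ∎

## APPENDIX
## COMPARISON WITH EARLIER PROOFS

The proof in [4] introduces a progress function $\phi_k(\alpha)$ and shows that $\alpha_k$ maximizes it. This rests on two results quoted without proof: a derivative formula for the squared distance to $C$ along a ray, and a monotonicity property of the projection arc. Neither the function nor these results are used here. The existence of $\alpha_k$ is obtained there by comparing angles for an unspecified large $\alpha$. Here it follows by substituting $\alpha=1/2$ in (3.5).

The double projection analysis also avoids $\phi_k$, and it shares with our proof the separation property, inequality (3.6), and the final Fejér argument. To give Theorem 3.1, it needs the following steps in addition to termination of the line search.

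(i) Identify $x^k(\alpha_k)$ with the projection of $x^k$ onto $C\cap\{u\mid h_k(u)\le0\}$.

(ii) Bound the distance from $x^k$ to that set from below, and deduce that $\eta_k\|r^k\|^2\to0$.

(iii) Treat the case $\limsup\eta_k>0$.

(iv) Treat the case $\eta_k\to0$ by a further limit argument at the rejected points $x^k-(\eta_k/\gamma)r^k$.

The pattern (ii)–(iv) can be seen, for a related algorithm, in the proof of [8, Theorem 4.10]. Our account of the proofs in [3,5] is from memory, and nothing in Sections 2 and 3 depends on it.

In the present proof, (3.5) makes (i) unnecessary, so Theorem 3.1 does not use Lemma 3.2. Steps (ii)–(iv) are replaced by the single displayed limit in the proof of Theorem 3.1. The only cost is the last sentence in the proof of Lemma 2.2, which extends termination of the line search from a point to a neighborhood.
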